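\documentclass[11pt]{article}
\usepackage{geometry,times,algorithm,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{The Price of a Data Prism:\\ The Computational Phase Diagram of Semi-Verified Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $m$ reviewers reports the values of $r$ random items out of $n$. An $\alpha$ fraction of the reviewers are honest, with noise rate $p$, and the others are adversarial. The learner also sees the true values of $k$ random items, and must recover all but an $\eps$ fraction of the values. Meister and Valiant showed that a constant $k$ and roughly $n^r$ reviewers suffice whenever $\alpha>(2-2p)^{-r}$, and asked how far the number of reviewers can be reduced.

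We find the full trade-off for efficient learners, with lower bounds in the low-degree model. There are explicitly defined thresholds $\alpha_1\ge\dots\ge\alpha_r=(2-2p)^{-r}$ such that, for $\alpha_t<\alpha<\alpha_{t-1}$, the critical number of reviewers is
\[
n\cdot\Big(n\big/\max\{k,\sqrt{nD}\}\Big)^{t-2}.
\]
A large constant multiple of this number suffices in time $n^{O(D)}$, against every adversary. With a small constant multiple, no estimator of degree $D\le\min\{n^{1/5},\sqrt{n/k}\}$ does asymptotically better than ignoring the data, provided $k=o(n)$. For polynomial time and constant $k$ the answer is thus $n^{t/2}$. Without noise, the linear regime begins at $r=1/\alpha-O(1)$, and for $r=\mathrm{polylog}(1/\alpha)$ the exponent is unbounded as $\alpha\to0$. These results are a special case of a theorem about planted constraint satisfaction problems over any finite alphabet, under any local rule limiting what an adversary may report.
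\end{abstract}

\section{Introduction}

Suppose a retailer holds an archive of short surveys. Each respondent gave a yes/no opinion on $r$ products from a catalogue of $n$. An $\alpha$ fraction of the respondents belong to a group whose opinions we want to know. The rest answered in any way at all, possibly in collusion, and the archive does not say who is who. We may also ask the group directly about $k$ random products. How large must the archive be before we can extract the group's opinions in a reasonable amount of time?

Two points of this trade-off were known. Meister and Valiant~\cite{MV} showed that a constant $k$ suffices even if $\alpha$ is barely above $2^{-r}$. Their ``data prism'' needs about $n^r$ surveys, so that every set of $r$ products is evaluated many times. Steinhardt, Valiant and Charikar~\cite{SVC} need only linearly many surveys, but each must have length polynomial in $1/\alpha$. Meister and Valiant asked whether surveys of length $\mathrm{polylog}(1/\alpha)$ are compatible with an archive of linear size, or at least one much smaller than $n^r$. They also suggested that efficient algorithms would meet a barrier at $n^{r/2}$.

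We show that the answer is a staircase. As $\alpha$ decreases, the number of reviewers needed in polynomial time climbs through the values $n,n^{3/2},n^2,\dots,n^{r/2}$, possibly skipping some. The position of each step is decided by a question about a single survey: \emph{can the bad reviewers make a report independent of every $t$ of the $r$ values that it describes?} If they cannot, then $O(n^{t/2})$ reviewers suffice, however the bad reviewers coordinate. If they can, then this one attack, carried out independently by each of them, defeats low-degree estimators until there are about $n^{(t+1)/2}$ reviewers.

\subsection{Formal Model}

There are $n$ items with unknown values $x\in\Sigma^n$, where $\Sigma$ is finite. A \emph{reporting rule} consists of a finite set $Y$ of reports, a distribution $\pi$ on a finite set of states, and a nonempty set $A(a,\omega)\subseteq Y$ of permitted reports for each $a\in\Sigma^r$ and state $\omega$. Reviewer $j\in[m]$ receives a uniformly random ordered tuple $S_j$ of $r$ distinct items and a state $\omega_j\sim\pi$, all independently. An adversary who sees $x$, all tuples and all states then chooses reports $y_j\in A(x_{S_j},\omega_j)$. The learner sees the \emph{reviews} $(S_j,y_j)$, together with the \emph{verified} values $x_K$ on an independent uniformly random set $K$ of $k$ items.

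Our main example is the \emph{crowd rule}, in which $\Sigma=\{0,1\}$ and $Y=\{0,1\}^r$. With probability $1-\alpha$ the state is ``bad'' and every report is permitted. Otherwise the state is a vector $e$ of $r$ independent Bernoulli$(p)$ bits, and only $a\oplus e$ is permitted. We write $N_p(y|a)$ for the law of this honest report.\footnote{In~\cite{MV} exactly $\alpha m$ reviewers are good. Our algorithm covers this too, since its condition on $\alpha$ is strict: after shuffling the reviewers, the good set contains with probability $1-o(1)$ an independent sample of any rate below $\alpha$. To allow error probabilities \emph{at most} $p$, let the adversary cancel any of the flips in $e$. Theorem~\ref{thm:gen} applies to that rule as well, and the proof of Proposition~\ref{prop:thr}(i) shows that it has $\eps_r=0$ whenever $\alpha>(2-2p)^{-r}$.}

A channel $W(y|a)$ is \emph{feasible} if $W(\cdot|a)=\sum_\omega\pi(\omega)V(\cdot|a,\omega)$ for some distributions $V(\cdot|a,\omega)$ supported on $A(a,\omega)$. For the crowd rule this means $W\ge\alpha N_p$ entrywise. Given a distribution $\mu$ on $\Sigma$, draw $a\sim\mu^r$ and $y\sim W(\cdot|a)$. The pair $(\mu,W)$ is \emph{$t$-hiding} if $y$ is independent of $a_T$ for every $T\subseteq[r]$ with $|T|\le t$. Let $\err(\mu)=1-\max_b\mu(b)$ be the error of the best blind guess, and put
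\[
\eps_t=\max\{\err(\mu):\ (\mu,W)\text{ is $t$-hiding for some feasible }W\}.
\]
For the crowd rule and a target error $\eps\in(0,1/2]$, put
\[
\alpha_t=\alpha_t(r,p,\eps)=\max\{\alpha:\ \text{some $t$-hiding pair has }W\ge\alpha N_p\text{ and }\err(\mu)\ge\eps\}.
\]
Both maxima exist by compactness. For each fixed $\mu$, the second is a linear program whose size does not depend on $n$.

An \emph{estimator of degree $D$} is a sum of real-valued functions, each of which depends on at most $D$ reviews and arbitrarily on $(K,x_K)$. This includes every polynomial of degree $D$ in the counts of the possible reviews. Such estimators are a standard proxy for algorithms with running time $n^{\tilde O(D)}$; see~\cite{SW}.

\subsection{Summary of Results and Connections to Planted CSPs}

Throughout, $1\le k\le n$ and $1\le D\le\sqrt n$ are integers, and
\[
\kappa=\max\Big\{\frac kn,\sqrt{\frac Dn}\Big\},\qquad M_t=n\,\kappa^{-(t-2)}.
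\]
For $D=1$ and $k\le\sqrt n$ we have $M_t=n^{t/2}$. Constants may depend on every parameter other than $n,m,k$ and $D$.

\begin{theorem}\label{thm:main}
Fix $2\le t\le r$, $p\in[0,1/2)$, $\eps\in(0,1/2]$ and $\alpha,\delta>0$. There are constants $C,c>0$ such that the following hold for the crowd rule whenever $n\ge C$.
\begin{itemize}
\item[(a)] Suppose $\alpha>\alpha_t$. If $k\ge C$ and $m\ge CM_t$, then an algorithm running in time $n^{O(D)}$ returns an assignment with at most $(\eps-c)n$ errors, with probability at least $1-\delta$, for every $x$ and every adversary.
\item[(b)] Suppose $\alpha<\alpha_{t-1}$. There are $q\in[\eps,1-\eps]$ and an adversary with the following property. If the values are independent Bernoulli$(q)$ bits, $D^2\kappa\le1$ and $m\le cM_t$, then every estimator $f$ of degree $D$ satisfies
\[
\E(f-x_1)^2\ge q(1-q)-2\kappa .
\]
\end{itemize}
\end{theorem}

The constant estimator has squared error $q(1-q)$, and $\kappa\to0$ when $k=o(n)$. Part (b) therefore rules out any constant advantage over ignoring the data. The next proposition locates the thresholds.

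\begin{proposition}\label{prop:thr}
Let $\rho=1$ if $p=0$, and $\rho=4\eps(1-\eps)(1-2p)^2$ otherwise.
\begin{itemize}
\item[(i)] $\alpha_t\le(2-2p)^{-t}$, with equality for $t=r-1$ and $t=r$.
\item[(ii)] $\displaystyle\sum_{j\le\lfloor t/2\rfloor}\binom rj\rho^j\ \le\ \frac1{\alpha_t}\ \le\ 2(2r)^{\lfloor t/2\rfloor}$.
\item[(iii)] If $p=0$, then $\frac1{r+2}\le\alpha_2\le\frac1{r+1}$, and $\alpha_2=\frac1{r+1}$ for odd $r$.
\end{itemize}
\end{proposition}

\begin{proof}
We first construct attacks. Let $\mu$ be uniform and $y=a\oplus e$, where $e$ is independent of $a$ and $t$-wise uniform. Then $y$ is independent of $e$, so the pair is $t$-hiding. It is feasible if each pattern $e$ has probability at least $\alpha p^{|e|}(1-p)^{r-|e|}$.

For $t=r$ take $e$ uniform. For $t=r-1$ give each pattern of even weight probability $2^{1-r}(1-p)$, and each pattern of odd weight probability $2^{1-r}p$. For (ii), dual BCH codes give a $t$-wise uniform linear subspace with at most $2(2r)^{\lfloor t/2\rfloor}$ elements~\cite{ABI}; let $e$ be a random element of it plus Bernoulli$(p)$ noise. For (iii) and odd $r$, let $e=0$ with probability $1/(r+1)$, and otherwise let $e$ be uniform of weight $(r+1)/2$. Then $\E e_h=1/2$ and $\E e_he_{h'}=1/4$ for $h\ne h'$. For even $r$, delete a coordinate from the construction for $r+1$.

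Conversely, let $(\mu,W)$ be $t$-hiding, with $W\ge\alpha N_p$ and $\mu=\text{Bernoulli}(q)$ for some $q\in[\eps,1-\eps]$. For $|T|=t$,
\[
1=\sum_b\Pr[y_T=b]=\sum_b\Pr[y_T=b\mid a_T=b]\ge2^t\alpha(1-p)^t,
\]
which completes (i). For the rest we adapt the classical counting bound for $t$-wise independent distributions. Let $\chi(a_h)=(a_h-q)/\sqrt{q(1-q)}$, and let $\psi(y_h)=\E[\chi(a_h)|y_h]$ under the honest channel. Under that channel $\E\psi^2=(1-2p)^2q(1-q)/\mathrm{Var}(y_h)\ge\rho$. Define
\[
G(a,y)=\sum_{|T|\le\lfloor t/2\rfloor}\ \prod_{h\in T}\chi(a_h)\psi(y_h),\qquad
\Lambda(y)=\sum_{|T|\le\lfloor t/2\rfloor}\ \prod_{h\in T}\psi(y_h)^2\ge1 .
\]
As $G^2$ has degree at most $t$ in $a$, under $W$ we have $\E[G^2|y]=\Lambda(y)$. Under $N_p$ we have $\E[G|y]=\Lambda(y)$. Hence
\[
1=\E_W[G^2/\Lambda]\ \ge\ \alpha\,\E_{N_p}[G^2/\Lambda]\ \ge\ \alpha\,\E_{N_p}\Lambda\ \ge\ \alpha\sum_{j\le\lfloor t/2\rfloor}\binom rj\rho^j .
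\]
This completes (ii) and (iii).
\end{proof}

We record four consequences, in which necessity is meant in the sense of Theorem~\ref{thm:main}(b).
\begin{enumerate}
\item In the whole range $\alpha>(2-2p)^{-r}$ of~\cite{MV}, $O(n^{r/2})$ reviewers suffice in polynomial time. The suggested barrier at $n^{r/2}$ is present for $\alpha<(2-2p)^{-(r-1)}$, and is broken for every $\alpha>(2-2p)^{-(r-1)}$.
\item The boundary of the linear regime is $\alpha_2=\Theta_{p,\eps}(1/r)$. Without noise, $O(n)$ reviewers suffice for every $\eps$ once $r>1/\alpha-1$, while $\Omega(n^{3/2})$ are necessary if $r<1/\alpha-2$.
\item Fix $p,\eps$ and $B>1$, and let $r=\lceil\log^B(1/\alpha)\rceil$. By (ii) and $\binom rj\ge(r/j)^j$, the right exponent of $n$ is $\Theta(\log(1/\alpha)/\log\log(1/\alpha))$. For efficient learners, this answers the question of~\cite{MV}: far fewer than $n^r$ reviewers suffice, but no fixed power of $n$ does.
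\item Raising $k$ from a constant to $\sqrt n$ saves at most a constant factor in $m$. Beyond that point $m$ falls as $k^{-(t-2)}$. In effect, $k$ verified values are worth as much as running time $n^{\Theta(k^2/n)}$.
\end{enumerate}

\begin{example}
Let $r=23$ and $p=0$. Then $\alpha_2=1/24$. Also $\alpha_6=1/2048$, by (ii) and because the dual of the binary Golay code is a $6$-wise uniform subspace of size $2^{11}$. In place of $n^{23}$ reviewers, $O(n)$ suffice for $\alpha>1/24$ and $O(n^3)$ suffice for $\alpha>1/2048$. Both cutoffs are sharp.
\end{example}

One might expect uniformly random values to be the hardest to learn. This is false, which is why the definition of $\alpha_t$ ranges over $\mu$.

\begin{example}
Let $p>0$ and $\alpha<(p/(1-p))^t$. However large $r$ is, we have $\alpha_t\ge\alpha$ once $\eps$ is small enough. To see this, let $\mu=\text{Bernoulli}(q)$ and $Q=N_p(\cdot|0)$. Put $W(\cdot|a)=N_p(\cdot|a)$ when $a$ has weight above $t$. For $|T|\le t$, in order of decreasing size, define $W(\cdot|\one_T)$ by the equation $\E[W(\cdot|a)\mid a_h=1\ \forall h\in T]=Q$. These equations make the pair $t$-hiding. Each $W(\cdot|\one_T)$ sums to one and tends to $Q$ as $q\to0$, and $Q>\alpha N_p(\cdot|\one_T)$ entrywise. So $W$ is feasible for small $q$.
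\end{example}

Nothing in our proofs is specific to the crowd rule. A report can equally be a constraint on the tuple. Reporting rules then describe planted CSPs on random hypergraphs in which an adversary chooses, weakens or corrupts the constraints.

\begin{theorem}\label{thm:gen}
Fix any reporting rule and $2\le t\le r$.
\begin{itemize}
\item[(a)] For every $\eps>\eps_t$ and $\delta>0$ there is a constant $C$ with the following property. If $n,k\ge C$ and $m\ge CM_t$, then an algorithm running in time $n^{O(D)}$ makes at most $\eps n$ errors with probability at least $1-\delta$, for every $x$ and every adversary.
\item[(b)] Let $(\mu,W)$ be $(t-1)$-hiding, where $W$ is feasible and has positive entries. Let $x\sim\mu^n$, and let the reports be drawn independently from $W(\cdot|x_{S_j})$. There is $c>0$ such that if $n\ge2r$, $D^2\kappa\le1$ and $m\le cM_t$, then for every $b\in\Sigma$ and every estimator $f$ of degree $D$,
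\[
\E\big(f-\one[x_1=b]\big)^2\ge\mu(b)(1-\mu(b))-2\kappa .
\]
\end{itemize}
\end{theorem}

If a rule forces a uniformly random report with some positive probability, however small, then all its feasible channels are positive. The two parts then match: the best attainable error drops from $\eps_{t-1}$ to $\eps_t$ as $m$ passes $M_t$, for each $t\ge3$.

The adversarial CSP of~\cite{MV}, in which the report is one forbidden pattern, is the rule $A(a,\omega)=\{0,1\}^r\setminus\{a\}$. It has $\eps_r=0$. So constraints on $O(n^{r/2})$ random tuples suffice in polynomial time, where~\cite{MV} use all tuples.

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:gen}]
If $\alpha>\alpha_t$ then $\eps_t<\eps$, and we apply part (a) with target $(\eps+\eps_t)/2$. If $\alpha<\alpha_{t-1}$, take a pair $(\mu,W)$ attaining $\alpha_{t-1}$. Use $W$ with probability $\alpha/\alpha_{t-1}$ and a uniform report otherwise. The resulting channel is positive, feasible and $(t-1)$-hiding with $\mu$, so part (b) applies.
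\end{proof}

\paragraph{Scope of the results.}
The lower bound is unconditional for low-degree estimators, but it is only evidence about other algorithms. Low-degree bounds do not imply hardness in complete generality~\cite{Mao}, and we do not show that our own algorithm has low degree. For the top step there is also a direct reduction. Given an $r$-XOR equation with noise rate $p>0$, report a uniform $y$ of the stated parity. This produces exactly the attack for $\alpha_{r-1}$ above. A learner with $k=O(\log n)$ can be run on all possible verified values. Hence such a learner that uses polynomial time and $n^{r/2-\Omega(1)}$ reviewers for $\alpha\le\alpha_{r-1}$ would list-decode noisy $r$-XOR approximately, below its conjectured threshold.

Our algorithm takes polynomial time, where that of~\cite{MV} takes linear time given query access to the reviews. Its constants, including the number of verified values, are larger than theirs and are not optimized.

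\subsection{Related Work}

The semi-verified model is due to Charikar, Steinhardt and Valiant~\cite{CSV}, and the closest earlier results are~\cite{MV} and~\cite{SVC}. The latter uses $r=O(\eps^{-4}\alpha^{-3})$ in a somewhat different rating model. Trade-offs between batch size and the honest fraction have since been studied for list-decodable regression~\cite{DJKS,DKKLP}.

The link between $t$-wise independence and $n^{t/2}$ constraints is familiar when there is no adversary. Feldman, Perkins and Vempala~\cite{FPV} established it for planted CSPs with a fixed planting distribution. It also governs the refutation of random CSPs~\cite{AOW,KMOW,RRS}, and Chan, d'Orsi and Xu~\cite{CDX} showed that for refutation without random literals one must optimize over the marginal distribution, as we do. Trade-offs with running time for random planted instances appear in~\cite{BHLM,SH}. In particular, Schmidhuber and Hastings~\cite{SH} obtain the curve $n(n/D)^{t/2-1}$ for noisy $t$-XOR, with low-degree lower bounds, and we use their refutation theorem.

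Semirandom CSPs have been solved with worst-case tuples and random signs~\cite{GHKM}, and with random tuples and worst-case signs~\cite{DT}. Those algorithms find an assignment of nearly optimal value. That is not enough here, since a dishonest majority can make a false assignment fit better than the true one.

We borrow several techniques. The outer loop of the algorithm is the boosting procedure behind regularity and multicalibration theorems~\cite{TTV,HKRR}. Minimizing a norm over pseudoexpectations, so as to correlate with every solution, comes from work on list decoding~\cite{KKK,RY,AJQST}. The passage from refutation to a sampling statement by symmetrization appears in~\cite{BHLM}. Side information is known to help in a similar way in tensor PCA~\cite{RM}. Our lower bound adapts the cumulant method of Schramm and Wein~\cite{SW}; dependency graphs were combined with that method in~\cite{EGV}.

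\section{The Algorithm}

In this section we prove Theorem~\ref{thm:gen}(a) when $t=2$ or $\kappa=\sqrt{D/n}$, using a constant number of verified values. Section~\ref{sec:many} treats the remaining case. We discard surplus reviewers, so that $m=\lceil CM_t\rceil\ge Cn$. Inner products and norms of functions on $[n]$ or $[n]^s$ are taken under the uniform probability measure.

A random $k$-set, read in random order, can simulate $k$ independent uniform items: at each draw, repeat an earlier item with the appropriate probability. We therefore treat the verified items as a stream of independent draws.

\subsection{Intuition: Cells in Which the Adversary Cannot Hide}

The algorithm keeps a fractional guess for each item, and groups items with similar guesses into cells. If the guesses are poor, some large cell contains a real mixture of values. Consider only the reviewers whose tuples lie inside that cell. Whatever the adversary has done, their reports define an empirical channel that is nearly feasible. If the mixture has error well above $\eps_t$, this channel cannot be hiding. Some report is then correlated with a product of at most $t$ of our own errors. We will use this correlation to improve the guesses.

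We now fix the constants. Assume $\eps\le1$ and let $\xi=(\eps-\eps_t)/4$. For a pair $(\mu,W)$, consider the quantities
\begin{equation}\label{eq:dev}
\E\Big[\one[y=y_0]\prod_{h\in T}\big(\one[a_h=b_h]-\mu(b_h)\big)\Big],\qquad y_0\in Y,\quad 1\le|T|\le t,\quad b\in\Sigma^T .
\end{equation}
If they all vanish, then expanding each indicator around its mean gives $\Pr[y=y_0,a_T=b]=\Pr[y=y_0]\prod_h\mu(b_h)$, so the pair is $t$-hiding. By compactness there is therefore a $\gamma\in(0,1]$ with the following property: whenever $W$ is feasible and $\err(\mu)\ge\eps_t+\xi$, one of the quantities~\eqref{eq:dev} has absolute value at least $\gamma$. Choose $0<\lambda\le\min\{\xi,\gamma/(8t)\}$ with $1/\lambda$ an integer, and set
\[
\beta=\xi\lambda^{|\Sigma|},\qquad \eta=\gamma\beta^r/8,\qquad \nu=\min\{\lambda\beta,\eta^2/16\}.
\]

A \emph{predictor} $g$ consists of vectors $g_b\in[0,1]^n$ for $b\in\Sigma$. Its \emph{residuals} are the vectors $z_b(i)=\one[x_i=b]-g_b(i)$. Partition $[0,1]^\Sigma$ into $\lambda^{-|\Sigma|}$ boxes of side $\lambda$. A \emph{cell} is the set of items $i$ for which $(g_b(i))_b$ lies in a given box.

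A cell $U$ is \emph{heavy} if $|U|\ge\beta n$. The other cells contain at most $\xi n$ items in total. A heavy cell is \emph{calibrated} if $|\langle\one_U,z_b\rangle|\le\lambda\beta$ for all $b$. Write $\mu_U$ for the distribution of the value of a random item of $U$. In a calibrated cell,
\begin{equation}\label{eq:cal}
\Big|\mu_U(b)-\frac1{|U|}\sum_{i\in U}g_b(i)\Big|\le\lambda,\qquad\text{and hence}\qquad|\mu_U(b)-g_b(i)|\le2\lambda\quad\text{for all }i\in U.
\end{equation}

A \emph{test} specifies a heavy cell $U$, a report $y_0$, an ordered list of $t$ distinct positions in $[r]$, and vectors $z^1,\dots,z^t$. Here $z^1$ is a residual, and each other $z^h$ is a residual or the all-ones vector. There are a constant number of tests, and the learner can enumerate them by name without knowing the residuals. Let $E_j\in[n]^t$ be the restriction of $S_j$ to the listed positions, and let $w_j=\one[S_j\subseteq U,\ y_j=y_0]$. The \emph{score} of the test is
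\[
\frac1m\sum_{j=1}^m w_j\prod_{h=1}^t z^h(E_j(h)).
\]

\begin{lemma}\label{lem:witness}
If $C$ is large enough, then with probability $1-o(1)$ over the tuples and states, the following holds for all permitted reports and all predictors. If a calibrated heavy cell $U$ has $\err(\mu_U)\ge\eps_t+\xi$, then some test has score at least $2\eta$ in absolute value.
\end{lemma}

\begin{proof}
Fix $U\subseteq[n]$, $a\in\Sigma^r$ and a state $\omega$. The fraction of reviewers with $S_j\subseteq U$, $x_{S_j}=a$ and $\omega_j=\omega$ has mean $(|U|/n)^r\mu_U^r(a)\pi(\omega)+O(1/n)$. By Hoeffding's inequality and a union bound over the $2^n$ sets $U$, all these fractions are within any prescribed constant of their means, with probability $1-o(1)$, once $m/n$ is a large enough constant. So we may assume two things for every $U$ with $|U|\ge\beta n$. At least $\beta^rm/2$ reviewers have $S_j\subseteq U$. Among them, the empirical law of $(x_{S_j},\omega_j)$ is within total variation distance $\gamma/8$ of $\mu_U^r\otimes\pi$.

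Now fix the reports, the predictor and the cell $U$. Among the reviewers with $S_j\subseteq U$, let $V(\cdot|a,\omega)$ be the empirical law of $y_j$ given $(x_{S_j},\omega_j)=(a,\omega)$. If that pair never occurs, use any permitted report. The channel $W=\sum_\omega\pi(\omega)V(\cdot|\cdot,\omega)$ is feasible. Hence one of the quantities~\eqref{eq:dev} for $(\mu_U,W)$ has absolute value at least $\gamma$.

Applying the kernel $V$ does not increase total variation distance. Replacing the expectation in~\eqref{eq:dev} by the average over the reviewers inside $U$ therefore changes it by at most $\gamma/4$. By~\eqref{eq:cal}, replacing each $\mu_U(b_h)$ by $g_{b_h}(S_j(h))$ changes it by at most a further $2t\lambda\le\gamma/4$. The factors are now residuals. List the positions of $T$ first, and pad to length $t$ with other positions and all-ones vectors. This test has absolute score at least $(\beta^r/2)(\gamma/2)=2\eta$.
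\end{proof}

\subsection{From Tuples to Single Items}

A test with a large score is a known function on a sparse set of tuples that correlates with an unknown product of residuals. We want a vector that correlates with one residual. The weights $w_j$ are under the adversary's influence, so we will use only the randomness of the tuples.

For even $L$, a \emph{pseudoexpectation of degree $L$} in $\pm1$ variables $\zeta$ is a linear functional $\pE$ on polynomials of degree at most $L$, modulo $\zeta_i^2=1$, with $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le L/2$. For $2\le s\le L$, let $\cP=\cP_{s,L}$ be the set of functions on $[n]^s$ of the form
\[
\Phi(i_1,\dots,i_s)=\pE[\zeta_{1,i_1}\cdots\zeta_{s,i_s}],
\]
where $\pE$ has degree $L$ in $sn$ variables. This is a compact convex set of functions bounded by $1$, described by a semidefinite program of size $(sn)^{O(L)}$. It contains $z^1\otimes\dots\otimes z^s$ for all $z^h\in[-1,1]^n$, by taking independent signs with these means. It is closed under pointwise products, because the entrywise product of two positive semidefinite moment matrices is again one.

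Call a list $E_1,\dots,E_m\in[n]^s$ \emph{$\tau$-representative} if, for every $\Phi\in\cP$, the average of $\Phi$ over the list is within $\tau$ of its average over $[n]^s$. To show that random lists are representative we use the following refutation theorem. Up to polylogarithmic factors it goes back to~\cite{RRS}.

\begin{fact}[{\cite[Theorem 2.5]{SH}}]\label{fact:ref}
For $s\ge3$ and $\tau'>0$ there are constants $C'=C'(s,\tau')$ and $c_s$ as follows. Let $s-1\le D'\le N^{2/3}$ and $C'N(N/D')^{s/2-1}\le m'\le N^{O(1)}$. Draw independent uniform $s$-subsets $F_1,\dots,F_{m'}$ of $[N]$ and independent uniform signs $\sigma_j$. With probability $1-o(1)$, every pseudoexpectation of degree at least $c_sD'$ satisfies $\big|\sum_j\sigma_j\pE\prod_{i\in F_j}\zeta_i\big|\le\tau'm'$.
\end{fact}

\begin{lemma}\label{lem:rep}
Fix $s$ and $\tau,\delta'>0$, and let $C$ and $n$ be large enough.
\begin{itemize}
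\item[(i)] Let $s=L=2$. A list of $m\ge Cn$ independent pairs, each within total variation distance $O(1/n)$ of uniform, is $\tau$-representative with probability $1-o(1)$.
\item[(ii)] Let $s\ge3$. For some $L=O_s(D)$, a list of $m=\lceil Cn(n/D)^{s/2-1}\rceil$ independent uniform tuples of distinct items is $\tau$-representative with probability at least $1-\delta'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For fixed $u,v\in\{\pm1\}^n$, the two averages of $u\otimes v$ differ by more than $\tau/2$ with probability at most $2e^{-m\tau^2/32}$. Take a union bound over the $4^n$ choices. Every $\Phi\in\cP_{2,2}$ is a matrix of inner products of unit vectors. Grothendieck's inequality, whose constant is less than $2$, now gives the claim.

(ii) Let $\mathcal R=\E\sup_{\Phi\in\cP}|\sum_{j\le m}\sigma_j\Phi(E_j)|$, with independent uniform signs $\sigma_j$. Apply Fact~\ref{fact:ref} to the $N=sn$ variables indexed by $[s]\times[n]$, with $D'=sD$ and $m'=2s^sm$. Call $F_j$ \emph{aligned} if it has the form $\{(1,i_1),\dots,(s,i_s)\}$ with distinct $i_h$. For large $n$ this has probability at least $s^{-s}$, so with probability at least $1/2$ there are at least $m$ aligned sets.

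Condition on which sets are aligned. The first $m$ aligned sets are distributed as $E_1,\dots,E_m$. By Jensen's inequality, averaging out the signs of all other sets cannot increase the expected supremum. Therefore $\mathcal R/2\le(\tau'+o(1))m'$. The standard symmetrization inequality gives
\[
\E\sup_{\Phi\in\cP}\Big|\frac1m\sum_j\Phi(E_j)-\E\Phi(E_1)\Big|\le\frac{2\mathcal R}m\le8s^s(\tau'+o(1)).
\]
Also $\E\Phi(E_1)$ is within $O(1/n)$ of the average of $\Phi$ over $[n]^s$. Choose $\tau'$ small and apply Markov's inequality.
\end{proof}

\begin{algorithm}[H]
DECODE:\\
Input: Tuples $E_1,\dots,E_m\in[n]^s$ and weights $w_1,\dots,w_m\in[-1,1]$.\\
Output: A vector $u\in[-1,1]^n$.
\begin{enumerate}
\item Find the $\Phi\in\cP$ of least norm subject to $\frac1m\sum_jw_j\Phi(E_j)\ge\eta/2$. If there is none, return $0$.
\item Choose $i_2,\dots,i_s\in[n]$ independently and uniformly, and return $u=\Phi(\cdot,i_2,\dots,i_s)$.
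\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:decode}
Suppose the list is $(\eta^2/8)$-representative, and that $z^1,\dots,z^s\in[-1,1]^n$ satisfy $\big|\frac1m\sum_jw_j\prod_hz^h(E_j(h))\big|\ge\eta$. Then $|\langle u,z^1\rangle|\ge\eta^2/16$ with probability at least $\eta^2/16$.
\end{lemma}

\begin{proof}
For one choice of sign, $Z=\pm z^1\otimes\dots\otimes z^s$ is feasible in Step 1. Since $\Phi$ has least norm in a convex set containing $Z$, we have $\langle\Phi,Z\rangle\ge\|\Phi\|^2$. The pointwise square $\Phi^2$ also belongs to $\cP$. By Cauchy--Schwarz and representativeness,
\[
\frac{\eta^2}4\le\frac1m\sum_j\Phi(E_j)^2\le\|\Phi\|^2+\frac{\eta^2}8 .
\]
It follows that $\E|\langle u,z^1\rangle|\ge\langle\Phi,Z\rangle\ge\eta^2/8$. As $|\langle u,z^1\rangle|\le1$, the lemma follows.
\end{proof}

We treat the convex program as solved exactly. Under the lemma's hypotheses it is strictly feasible, and its objective $\|\Phi\|^2$ is strongly convex. The ellipsoid method therefore finds $\Phi$ to within $1/n$ in norm in time $n^{O(L)}$, which changes the success probability in the lemma by $o(1)$.

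\subsection{The Basic Algorithm}

Let $H=\lceil4/\nu^2\rceil+1$ and $R=\lceil32\eta^{-2}\log(4H/\delta)\rceil$.

\begin{algorithm}[H]
REFINE:\\
Input: The reviews and a stream of verified values.\\
Output: A value for every item.

Start with $g=0$, and repeat the following round at most $H$ times.
\begin{enumerate}
\item Form a set of candidate vectors. It contains $\one_U$ for each heavy cell $U$, and the outputs of $R$ independent runs of DECODE on $(E_j,w_j)_{j\le m}$ for each test.
\item Using fresh verified values, estimate $\langle u,z_b\rangle$ to within $\nu/4$ for every candidate $u$ and every $b\in\Sigma$.
\item If some estimate has absolute value at least $3\nu/4$, let $\sigma$ be its sign. Replace that $g_b$ by $g_b+\sigma\nu u/2$, clipped to $[0,1]^n$.
\item Otherwise stop. Give all items of each cell $U$ a value $b$ maximizing $\sum_{i\in U}g_b(i)$.
\end{enumerate}
\end{algorithm}

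\begin{proposition}\label{prop:basic}
If $t=2$ or $\kappa=\sqrt{D/n}$, then REFINE has the guarantees of Theorem~\ref{thm:gen}(a), and uses a constant number of verified values.
\end{proposition}

\begin{proof}
The list $(E_j)$ of a test depends only on its positions, so there are at most $r^t$ lists. With probability at least $1-\delta/2$, all of them are $(\eta^2/8)$-representative, by Lemma~\ref{lem:rep}, and the conclusion of Lemma~\ref{lem:witness} holds.

There are a constant number of rounds and candidates, and a verified item $i$ reveals $u(i)z_b(i)\in[-1,1]$. So a constant number of verified values makes every estimate in Step 2 accurate, except with probability $\delta/4$. By Lemma~\ref{lem:decode} and the choice of $R$, except with probability $\delta/4$ every round has the following property:
\begin{quote}
$(*)$\quad If some test has absolute score at least $2\eta$, then $|\langle u,z_b\rangle|\ge\nu$ for some candidate $u$ and some $b$.
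\end{quote}
Assume all these events. At an update we have $\sigma\langle u,z_b\rangle\ge\nu/2$, so
\[
\|z_b-\sigma\nu u/2\|^2\le\|z_b\|^2-\nu^2/4 .
\]
Clipping can only shrink the residual. Initially $\sum_b\|z_b\|^2=1$, so the algorithm reaches Step 4 within $H$ rounds.

When it does, $|\langle u,z_b\rangle|<\nu$ for every candidate and every $b$. Thus every heavy cell is calibrated, and by $(*)$ every test has absolute score below $2\eta$. Lemma~\ref{lem:witness} then gives $\err(\mu_U)<\eps_t+\xi$ for each heavy cell $U$. By~\eqref{eq:cal}, the value assigned to $U$ is wrong on at most an $\err(\mu_U)+2\lambda$ fraction of it. Including the cells that are not heavy, the fraction of errors is at most $\eps_t+\xi+2\lambda+\xi\le\eps$.

The running time is dominated by a constant number of convex programs of size $n^{O(D)}$.
\end{proof}

The verified values only select one of a constant number of actions in each round. Trying all actions gives a constant-size list containing an accurate assignment, with no verified values at all.

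The proof also shows that the staircase is due to computation alone. Replace $\cP$ by the convex hull of the $2^{tn}$ products of sign vectors. A union bound then makes $O(n)$ tuples representative, so REFINE works for every $t$ with $O(n)$ reviewers, in exponential time.

\section{Trading Verified Values for Reviewers}\label{sec:many}

Now let $t\ge3$ and $\kappa=k/n$, so that $k\ge\sqrt n$. About $m\kappa^{t-2}\ge Cn$ of the tuples $E_j$ have their last $t-2$ items verified. On those tuples we can evaluate all but two factors of the score, which leaves a problem about pairs.

At the start of each round, draw a Poisson number of fresh verified items, with mean $k/(4H)$. The resulting set $K'$ contains each item independently with probability
\[
\kappa'=1-e^{-k/(4Hn)}\ge\kappa/(8H),
\]
and it is independent of the reviews and of earlier rounds. With probability $1-o(1)$, all rounds together use at most $k$ draws, including those for Step 2. For each test, put
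\[
J=\{j:\ E_j(3),\dots,E_j(t)\in K'\},\qquad w'_j=w_j\prod_{h=3}^tz^h(E_j(h))\quad(j\in J).
\]
The learner can compute these weights. In Step 1 of REFINE, we now run DECODE with $s=L=2$ on the pairs $(E_j(1),E_j(2))$ and weights $w'_j$, for $j\in J$.

\begin{lemma}\label{lem:thin}
Let $C$ be large enough. With probability $1-o(1)$, for every round and test, these pairs are $(\eta^2/8)$-representative, and $\frac1{|J|}\sum_{j\in J}w'_jz^1(E_j(1))z^2(E_j(2))$ is within $\eta$ of the score.
\end{lemma}

\begin{proof}
There are a constant number of rounds and names of tests, so fix one of each. The numbers $c_j=w_j\prod_{h=1}^tz^h(E_j(h))\in[-1,1]$ are determined before $K'$ is drawn. Over the choice of $K'$, the mean of
\[
X=\frac1{m(\kappa')^{t-2}}\sum_{j\in J}c_j
\]
is the score. Let $o(j,j')$ be the number of items common to the last $t-2$ entries of $E_j$ and those of $E_{j'}$. The events $j\in J$ and $j'\in J$ are independent when $o(j,j')=0$. So the variance of $X$ over $K'$ is at most
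\[
\frac1{m^2}\sum_{j,j':\ o(j,j')\ge1}(\kappa')^{-o(j,j')}.
\]
This bound depends only on the tuples. For $j\ne j'$ we have $\Pr[o(j,j')=h]=O(n^{-h})$. The expectation of the bound is therefore at most
\[
\frac1{m(\kappa')^{t-2}}+\sum_{h=1}^{t-2}O\big((n\kappa')^{-h}\big)=O(1/n+1/k)=o(1).
\]
By Chebyshev's inequality, $X$ is within $o(1)$ of the score with probability $1-o(1)$. The same argument with $c_j=1$ gives $|J|=(1+o(1))m(\kappa')^{t-2}$. This proves the second claim.

It also shows that $|J|\ge\frac12(8H)^{2-t}Cn$, where $H$ does not depend on $C$. Condition on $K'$ and on the last $t-2$ entries of every $E_j$, which determine $J$. The pairs are then independent, and each is within $O(1/n)$ of uniform. Lemma~\ref{lem:rep}(i) gives the first claim.
\end{proof}

Lemmas~\ref{lem:thin} and~\ref{lem:decode} give property $(*)$ again. The rest of the proof of Proposition~\ref{prop:basic} is unchanged, and this completes the proof of Theorem~\ref{thm:gen}(a).

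\section{A Matching Lower Bound}

We now prove Theorem~\ref{thm:gen}(b). Let $\phi=\one[x_1=b]-\mu(b)$. We will show that every estimator $f$ of degree $D$ satisfies
\begin{equation}\label{eq:goal}
(\E f\phi)^2\le2\kappa\,\E f^2 .
\end{equation}
This implies $2\E f\phi\le2\kappa+\E f^2$, and so $\E(f-\phi)^2\ge\E\phi^2-2\kappa$. Applying this to $f-\mu(b)$ gives the theorem. In this section $C$ denotes constants depending only on $r,\mu$ and $W$.

Let $Q$ be the law of $y$ under $(\mu,W)$. Let $P_0$ be the law of a review that consists of a uniform tuple and an independent report from $Q$. Given $x$, the actual reviews are independent, with density $1+\ell_x$ with respect to $P_0$, where
\[
\ell_x(S,y)=W(y|x_S)/Q(y)-1 .
\]
Since $W$ is positive, there is a constant $\theta\in(0,1)$ with $1+\ell_x\ge\theta$.

\subsection{From Estimators to Cumulants}

Condition on $(K,x_K)$. The unverified values remain independent with law $\mu$. For fixed reviews $Z_1,\dots,Z_d$, let $\Gamma(Z_1,\dots,Z_d)$ be the joint cumulant of $\phi,\ell_x(Z_1),\dots,\ell_x(Z_d)$ over the unverified values. For $d=0$ this is the conditional mean of $\phi$. The following lemma is the analogue for our model of the bound in~\cite{SW}.

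\begin{lemma}\label{lem:cum}
Conditionally on $(K,x_K)$, every estimator $f$ of degree $D$ satisfies
\[
(\E f\phi)^2\le\E f^2\cdot\sum_{d=0}^D\binom md\theta^{-2d}\,\E_{Z\sim P_0^d}\big[\Gamma(Z)^2\big].
\]
\end{lemma}

\begin{proof}
Write $f=\sum_{|J|\le D}f_J$ for the Hoeffding decomposition of $f$ under $P_0^m$. Thus $f_J$ depends only on the reviews in $J$, and has $P_0$-mean zero in each of them. Let $Z\sim P_0^m$ be independent of $x$. For $I,B\subseteq[m]$ define
\[
\Psi(Z_B)=\E_x\prod_{j\in B}\ell_x(Z_j),\qquad G_I(Z_I)=\sum_{J\supseteq I}\E_{Z_{J\setminus I}}\big[f_J(Z_J)\,\Psi(Z_{J\setminus I})\big].
\]
Each $G_I$ has mean zero in each of its arguments, so the $G_I$ are orthogonal. They vanish for $|I|>D$.

Generate the actual reviews $R_j$ independently as follows. With probability $\theta$ let $R_j=Z_j$, and otherwise draw $R_j$ from the density $(1+\ell_x-\theta)/(1-\theta)$. If $F$ is a function of one review with $P_0$-mean zero, then
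\[
\E[F(R_j)\mid x,Z]=\theta F(Z_j)+\E_{P_0}[F\ell_x].
\]
Apply this in each coordinate of each $f_J$, and average over $x$. The result is $\E[f\mid Z]=\sum_I\theta^{|I|}G_I$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E f^2\ge\sum_I\theta^{2|I|}\,\E G_I^2 .
\end{equation}

Next, group the terms of the moment--cumulant formula by the block containing $\phi$. This gives $\E_x[\phi\prod_{j\in J}\ell_x(Z_j)]=\sum_{I\subseteq J}\Gamma(Z_I)\Psi(Z_{J\setminus I})$. Therefore
\[
\E f\phi=\sum_J\E_Z\Big[f_J(Z_J)\,\E_x\Big[\phi\prod_{j\in J}\ell_x(Z_j)\Big]\Big]=\sum_{|I|\le D}\E_Z\big[\Gamma(Z_I)G_I(Z_I)\big].
\]
The lemma follows from Cauchy--Schwarz and~\eqref{eq:jensen}.
\end{proof}

\subsection{Counting Connected Sets of Reviews}

A graph on a family of random variables is a \emph{dependency graph} if any two disjoint subfamilies with no edge between them are independent.

\begin{fact}[{\cite[Section 9.4]{FMN}; see also~\cite[Section 5.2]{FMN2}}]\label{fact:tree}
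Suppose $d+1$ random variables are bounded by $B$ in absolute value and have dependency graph $\mathcal G$. Their joint cumulant is at most $(2B)^{d+1}$ times the number of spanning trees of $\mathcal G$ in absolute value.
\end{fact}

\begin{lemma}\label{lem:count}
If $1\le d\le D$ and $D^2\kappa\le1$, then for every $(K,x_K)$,
\[
\E_{Z\sim P_0^d}\big[\Gamma(Z)^2\big]\le\kappa\,\big(Cd/M_t\big)^d .
\]
\end{lemma}

\begin{proof}
If $1\in K$ then $\phi$ is constant and $\Gamma=0$, so assume $1\notin K$. Take the Hoeffding decomposition of $a\mapsto W(y|a)/Q(y)-1$ under $\mu^r$. Because the pair is $(t-1)$-hiding, all components on fewer than $t$ coordinates vanish. Thus
\[
W(y|a)/Q(y)-1=\sum_{|T|\ge t}\ell_{y,T}(a_T),
\]
where each $\ell_{y,T}$ is bounded by a constant and has mean zero in each argument. By multilinearity, $\Gamma$ is a sum of at most $2^{rd}$ cumulants, one for each choice of $T_1,\dots,T_d$. By Cauchy--Schwarz it suffices to prove the bound for one of them, which we call $\Gamma'$.

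\emph{The size of $\Gamma'$.} Let $F_0=\{1\}$, and let $F_j$ be the set of items in positions $T_j$ of the $j$th tuple. Join $j$ and $j'$ when $F_j$ and $F_{j'}$ share an unverified item. This gives a dependency graph $\mathcal G$ on $\{0,\dots,d\}$. For each unverified item $i$ in $\bigcup_jF_j$, let $n_i$ be the number of sets containing it.

If some $n_i=1$, then every moment that involves the variable depending on $x_i$ vanishes, and so $\Gamma'=0$. Also $\Gamma'=0$ if $\mathcal G$ is disconnected. Call the tuples \emph{admissible} if neither happens, and in that case let $X=\sum_i(n_i-2)\ge0$.

A spanning tree rooted at $0$ is determined by choosing a neighbor of each other vertex. The degree of $j$ is at most $\sum_{i\in F_j\setminus K}(n_i-1)\le\prod_{i\in F_j\setminus K}n_i$. So there are at most $\prod_in_i^{n_i}$ spanning trees. Since $2\le n_i\le2D$, we have $n_i^{n_i}\le8^{n_i}D^{n_i-2}$. Moreover $\sum_in_i\le rd+1$. Fact~\ref{fact:tree} now gives
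\begin{equation}\label{eq:size}
(\Gamma')^2\le C^dD^{2X}.
\end{equation}

\emph{The probability of admissible tuples.} Reveal the $\sum_j|T_j|\ge td$ relevant entries of the tuples one at a time. Label an entry \emph{verified} if its item is in $K$. Otherwise label it \emph{old} if its item is $1$ or has already appeared, and \emph{new} if not. Let $v,o,u$ be the numbers of verified, old and new entries.

Given the earlier entries, each entry is uniform over at least $n/2$ items. It is therefore verified with probability at most $2\kappa$, and old with probability at most $Cd/n$. A given sequence of labels thus has probability at most $C^d\kappa^v(d/n)^o$.

There are $u+1$ unverified items, and they have $1+u+o$ incidences with the sets $F_0,\dots,F_d$. For admissible tuples this has two consequences. First, $X=o-u-1$, so
\[
v+2o=(v+o+u)+X+1\ge td+X+1 .
\]
Second, the incidence graph between the sets and the unverified items is connected and has $d+u+2$ vertices, so $o\ge d$.

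Combine these facts with~\eqref{eq:size} and $d/n\le\kappa^2$. Each sequence of labels contributes to $\E(\Gamma')^2$ at most
\[
C^dD^{2X}\Big(\frac dn\Big)^d\kappa^{v+2(o-d)}\ \le\ C^d\Big(\frac dn\Big)^d\kappa^{(t-2)d+1}(D^2\kappa)^X\ \le\ \kappa\Big(\frac{Cd}{M_t}\Big)^d .
\]
There are at most $3^{rd}$ sequences of labels, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(b)]
Average Lemma~\ref{lem:cum} over $(K,x_K)$, using Cauchy--Schwarz. The term $d=0$ vanishes unless $1\in K$, so it contributes at most $k/n\le\kappa$. By Lemma~\ref{lem:count} and $\binom md\le(em/d)^d$, the other terms contribute at most
\[
\kappa\sum_{d\ge1}\Big(\frac{eCm}{\theta^2M_t}\Big)^d .
\]
This is at most $\kappa$ when $m\le cM_t$ with $c=\theta^2/(2eC)$. Hence~\eqref{eq:goal} holds.
\end{proof}

\section{Future Work}

We have determined the exponent of the number of reviewers, in the low-degree sense, for all but finitely many values of $\alpha$. The main remaining question is whether every step of the staircase follows by reduction from one standard assumption, such as the hardness of noisy XOR. The attacks for the lower steps reveal many overlapping parities of the same tuple, and we do not know how to simulate these from independent equations.

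The constants also deserve attention. Our algorithm uses only the reviewers whose entire tuple falls in one cell, and this costs a factor exponential in $r$. When $r$ is much larger than the thresholds require, one could hope for polynomial dependence on $r$, $1/\alpha$ and $1/\eps$, and for running time nearly linear in $m$.

Finally, one could let the bad reviewers choose their own items. They could then concentrate on a small part of the catalogue, and the thresholds would change. It would be interesting to know whether a finite-dimensional hiding problem still determines them.

\end{document}
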